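\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}^{2}}
\newcommand{\smin}{s_{min}}
\newcommand{\smax}{s_{max}}
\newcommand{\uth}{u_{\theta_{max}}}
\newcommand{\us}{u_{s_{max}}}
\newcommand{\vd}{v_d}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lup}{\overline{L}}
\newcommand{\Llo}{\underline{L}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bn}{\mathbf{n}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}

\begin{document}
\title{Packing Vehicles That Cannot Stop: Persistent Coverage of Static and Slowly Moving Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fixed-wing aircraft cannot flock with a domain that moves more slowly than their minimum speed. We ask how many of them can nevertheless stay in such a domain forever, at mutual distance at least $r$, with bounded turn rate and acceleration. For a smooth domain $\Omega$ with constant velocity, we prove that the answer is $(2/\sqrt3+o(1))|\Omega|/r^2$ as $r\to0$, exactly as for vehicles that can hover. The result needs two assumptions. The reach of the boundary must exceed a constant that depends only on the aircraft and the speed of the domain, and the ratio of maximum to minimum speed must exceed a threshold, which is $3$ for a static domain and always less than $3.83$. Under the same speed condition, the area lost in large dilates of a polygon stays between two positive constants. For large static discs, any speed ratio above $1$ suffices, whereas small discs always lose area. The motions are planned centrally, by making nearly close-packed vehicles follow incompressible flows with moving slip lines.
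\end{abstract}

\section{Introduction}

Monitoring an area, or waiting above it for a task, requires a group of aerial vehicles to share a bounded airspace for a long time. For vehicles that hover, the number that can do so safely is the answer to a circle packing problem. Fixed-wing aircraft must also keep moving, and they cannot turn sharply. This paper is about how much room these two restrictions cost.

Chacon, Chen and Fetecau \cite{CCF} call a configuration an \emph{$r$-subcover} of a domain if the vehicles are at least $r$ apart and at least $r/2$ inside the boundary, and an \emph{$r$-cover} if no larger group has this property. They seek such configurations for double integrators and for planar fixed-wing aircraft, and their controller aligns every vehicle with the velocity $\vd$ of the domain. For aircraft with minimum speed $\smin$, alignment requires $\|\vd\|\ge\smin$. Static and slow domains are therefore excluded, and before looking for a controller one has to know what can be achieved there. \emph{If $\|\vd\|<\smin$, how many aircraft can form an $r$-subcover at all times?}

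Earlier work on loitering pursues other objectives. Savla, Bullo and Frazzoli \cite{SBF} study the worst-case time for a team of Dubins vehicles to reach a point, and Shriwastav and Song \cite{SS} place loiter circles on square and hexagonal grids for sensing. Safe coordination of vehicles that cannot stop is treated in \cite{PSBF,GP}; in \cite{PSBF} each vehicle reserves a disc large enough to circle in. Benjamini, Shamov and Weiss \cite{BSW} consider perpetual collision-free motion at constant velocities in the whole plane. We are not aware of an earlier determination of the packing capacity of a bounded domain for such vehicles.

There are good reasons to expect a loss. With reserved discs, the number of aircraft stays bounded as $r\to0$. Flying translates of one circle in phase does much better, but it wastes a strip along the boundary (Proposition \ref{prop:limits}). There also appears to be a topological obstacle. A close-packed group resembles an incompressible fluid, and a continuous velocity field tangent to the boundary of a disc must vanish somewhere.

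We show that, nevertheless, no area need be lost. Suppose that the maximum speed satisfies
\begin{equation}\label{eq:speed}
\smax>\smin+2\sqrt{\smin^2+\|\vd\|^2}.
\end{equation}
Then every smooth domain $\Omega$ whose boundary has sufficiently large reach holds
\[
\Bigl(\frac{2}{\sqrt3}+o(1)\Bigr)\frac{|\Omega|}{r^2},\qquad r\to0,
\]
aircraft forever, and no more (Theorem \ref{thm:main}). The domain and the aircraft are fixed in this limit, and the domain may be non-convex and have holes. Corners do cause a loss, but under \eqref{eq:speed} it remains bounded when a polygon is enlarged (Theorem \ref{thm:polygon}). For static discs, we give an explicit solution when $\smax\ge3\smin$ and the radius is at least three turning radii. We also show that $\smax>\smin$ is enough when the disc is large.

The proof has two parts. First, nearly close-packed vehicles can follow any incompressible flow of locally bounded distortion, with arbitrarily small extra acceleration. The use of small cells here is in the spirit of Lax's approximation of measure preserving maps \cite{Lax}, and the rearrangement within a cell is a sliding disc problem of the type studied in \cite{BDP}. Second, we construct a flow, discontinuous across moving slip lines, in which no particle is slow. Closed lanes fill everything except a thin layer, and that layer is kept in motion by a travelling wave. The wave is modelled on Gerstner's water wave, whose particles move on circles \cite{Con}, and it is built with a fast oscillation of the kind introduced by Nash \cite{Nash}.

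These are results on feasibility. The trajectories and initial states are chosen centrally, and we do not construct a distributed feedback law.

Section \ref{sect:background} recalls the geometric facts that we use. Section \ref{sect:flows} states the problem and reduces it to the construction of flows. Static discs are treated in Section \ref{sect:disc}, and general moving domains in Section \ref{sect:moving}. Section \ref{sect:conclusion} lists what remains open.

\section{Background: Packing Bounds and Reach}
\label{sect:background}

We write $|E|$ for area, $B(x,R)$ for a closed disc, $J$ for rotation by $\pi/2$, and $\nabla^\perp=J\nabla$. Smooth means $C^\infty$. When convenient, $\RR$ is identified with $\mathbb C$.

\textbf{Packing.} Let $\Lambda$ be the hexagonal lattice with minimum distance $1$. Its Voronoi cells have area $\sqrt3/2$ and lie within distance $1$ of their centres. Hence
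\begin{equation}\label{eq:count}
E+B(0,1)\subset F\quad\Longrightarrow\quad \#(\Lambda\cap F)\ge\tfrac{2}{\sqrt3}|E|.
\end{equation}
Conversely, by Oler's inequality \cite{Oler}, a compact convex set $E$ contains at most
\begin{equation}\label{eq:oler}
\frac{2|E|}{\sqrt3\,r^2}+\frac{\operatorname{per}E}{2r}+1
\end{equation}
points at mutual distance at least $r$. Any compact set $E$ can be covered by finitely many squares of total area arbitrarily close to $|E|$. It therefore contains at most
\begin{equation}\label{eq:thue}
\bigl(\tfrac{2}{\sqrt3}|E|+o(1)\bigr)r^{-2},\qquad r\to0,
\end{equation}
such points.

\textbf{Reach.} A \emph{smooth domain} is a compact region bounded by finitely many disjoint smooth simple closed curves. A closed set has \emph{reach} at least $R$ if every point at distance less than $R$ from it has a unique nearest point in it \cite{Fed}.

Let $\Omega$ be a smooth domain whose boundary has reach at least $1$, and let $d$ be the distance to $\RR\setminus\Omega$. On $\{0<d<1\}$ the function $d$ is smooth, $\|\nabla d\|=1$, and $\|D^2d\|\le1/(1-d)$. The level set $\Gamma=\{d=1/2\}$ consists of finitely many smooth closed curves. Each has curvature $|\kappa|\le2$, and hence length at least $\pi$. Arclength $\sigma$ along $\Gamma$ and $n=d-1/2$ are coordinates on $\{0<d<1\}$. Orient $\Gamma$ so that its unit tangent $\bt(\sigma)$ and the normal $\bn(\sigma)=\nabla d$ satisfy $\bn=J\bt$. Then
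\begin{equation}\label{eq:fermi}
\nabla^\perp\chi=\frac{\partial_\sigma\chi}{1-\kappa n}\,\bn-(\partial_n\chi)\,\bt .
\end{equation}

\section{Persistent Coverage and Incompressible Flows}
\label{sect:flows}

\subsection{Problem formulation}

We use the fixed-wing model of \cite{CCF}:
\begin{equation}\label{eq:dyn}
\begin{gathered}
\dot p=s(\cos\theta,\sin\theta),\qquad \smin\le s\le\smax,\\
|\dot\theta|\le\uth,\qquad|\dot s|\le\us,
\end{gathered}
\end{equation}
where $0<\smin<\smax$ and both input bounds are positive. Every path has curvature at most $1/\rho$, where $\rho=\smin/\uth$ is the \emph{turning radius}. Set
\[
a_0=\min\{\us,\smin\uth\},\qquad a_1=\us+\smax\uth.
\]
Since $\|\ddot p\|^2=\dot s^2+s^2\dot\theta^2$, every solution of \eqref{eq:dyn} has $\|\ddot p\|\le a_1$ almost everywhere. Conversely, a smooth curve with speed in $[\smin,\smax]$ and $\|\ddot p\|\le a_0$ solves \eqref{eq:dyn}.

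The target is $\Omega_t=\Omega+t\vd$, with $\Omega$ compact. If $\smin\le\|\vd\|\le\smax$, any packing of $\Omega$ can be carried along with it. \emph{We assume throughout that $\|\vd\|<\smin$.}

\begin{defn}[Persistent $r$-subcover]
A finite family of solutions of \eqref{eq:dyn} on $[0,\infty)$ is a \textbf{persistent $r$-subcover} if, for all $t\ge0$,
\begin{enumerate}
\item $\|p_i(t)-p_j(t)\|\ge r$ whenever $i\ne j$;
\item $B(p_i(t),r/2)\subset\Omega_t$ for every $i$.
\end{enumerate}
The largest size of such a family is denoted by $N_r(\Omega)$.
\end{defn}

These motions are safe whenever $r$ exceeds the collision radius. We compare $N_r$ with the hexagonal packing bound through the lower and upper \emph{lost areas}
\begin{align*}
\Llo(\Omega)&=|\Omega|-\tfrac{\sqrt3}{2}\limsup_{r\to0}r^2N_r(\Omega),\\
\Lup(\Omega)&=|\Omega|-\tfrac{\sqrt3}{2}\liminf_{r\to0}r^2N_r(\Omega).
\end{align*}
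By \eqref{eq:thue}, $0\le\Llo\le\Lup$.
\medskip

\textbf{Persistent coverage by fixed-wing aircraft:} \textit{Given the limits in \eqref{eq:dyn} and the velocity $\vd$, decide whether a domain has zero lost area, and estimate the loss when it does not.}

\subsection{From flows to vehicles}

The following is a continuum version of a close-packed group, written in the frame of the domain.

\begin{defn}[Filling flow]\label{defn:flow}
Let $D\subset\RR$ be bounded and open, with $|D|=|\Omega|$. A smooth map $\gamma:[0,\infty)\times D\to\Omega$ is a \textbf{filling flow} with acceleration bound $\bar a$ if:
\begin{enumerate}
\item each $\gamma(t,\cdot)$ is injective, and $\det D_z\gamma(t,z)=1$;
\item $D_z\gamma$, $D_z^2\gamma$ and $\partial_tD_z\gamma$ are bounded on $[0,\infty)\times E$ for every compact $E\subset D$;
\item $\|\vd+\partial_t\gamma\|$ takes its values in a compact subset of $(\smin,\smax)$, and $\|\partial_t^2\gamma\|\le\bar a$.
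\end{enumerate}
\end{defn}

The set $D$ need not be connected, so its components may slide past one another.

\begin{rmk}\label{rem:scale}
If $\gamma$ is a filling flow for $\Omega$, then $\lambda\gamma(t/\lambda,z/\lambda)$ is one for $\lambda\Omega$. It has the same velocities, and its acceleration bound is $\bar a/\lambda$.
\end{rmk}

Vehicles cannot simply be advected by $\gamma$, because a deformed hexagonal lattice loses its separation. We repack them continually, one vehicle at a time.

\begin{lem}\label{lem:move}
Let $X\subset\Lambda$ be finite, $p\in X$ and $q\in\Lambda\setminus X$. Then $X$ can be moved to $(X\setminus\{p\})\cup\{q\}$ in three stages of linear motion. During the motion, all mutual distances are at least $1$, and all points stay within distance $1$ of $\operatorname{conv}(X\cup\{q\})$.
\end{lem}
\begin{proof}
Let $\nu$ be a unit normal to the line through $p$ and $q$. In the first stage, translate each $x\in X\setminus\{p\}$ by $\nu$ if $(x-p)\cdot\nu\ge0$, and by $-\nu$ otherwise. The distances among these points, and their distances to $p$ and to $q$, do not decrease. Afterwards they are all at distance at least $1$ from the line. In the second stage, slide $p$ to $q$. In the third, undo the first.
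\end{proof}

Let $S=[-\frac12,\frac12]^2$.

\begin{lem}\label{lem:cell}
Let $C\ge1$, $0<\eps<1/4$, $K=4C/\eps$ and $m=\lceil\frac{2}{\sqrt3}(1-4\eps)^2K^2\rceil$. There is $C'=C'(C,\eps)$ with the following property. For every $C$-Lipschitz path $A:[0,\infty)\to SL_2(\mathbb R)$ with $\|A\|\le C$, there are smooth curves $y_1,\dots,y_m$ such that, for all $t\ge0$,
\begin{gather*}
\|y_i-y_j\|\ge1\quad(i\ne j),\qquad\|\dot y_i\|,\|\ddot y_i\|\le C',\\
B(y_i(t),1)\subset(1-\eps)KA(t)S .
\end{gather*}
\end{lem}
\begin{proof}
Put $P(t,\lambda)=\lambda KA(t)S$ and $\tau=\eps/(2C^2)$. We have $\|A^{-1}\|=\|A\|\le C$ and $B(0,\eps/2)\subset\eps S$. Consequently, for $0<\lambda\le1$ and $|t-t'|\le\tau$,
\begin{align}
P(t',\lambda)&\subset P(t,\lambda+\eps),\label{eq:inc1}\\
P(t,\lambda)+B(0,2)&\subset P(t,\lambda+\eps).\label{eq:inc2}
\end{align}
By \eqref{eq:count} and \eqref{eq:inc2}, for each integer $k\ge0$ we can choose a set $X_k$ of $m$ points in $\Lambda\cap P(k\tau,1-3\eps)$.

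During $[k\tau,(k+1)\tau]$, move the points of $X_k\setminus X_{k+1}$ one by one to $X_{k+1}\setminus X_k$, using Lemma \ref{lem:move}. For $t$ in this interval, the convex set $P(t,1-2\eps)$ contains $X_k\cup X_{k+1}$ by \eqref{eq:inc1}. The required inclusion then follows from \eqref{eq:inc2}.

There are at most $3m$ stages, and in each of them a point moves by at most $2CK$. Give each stage the duration $\tau/(3m)$ and a fixed smooth monotone time profile that is constant near both ends. Keep the points at rest for any remaining time. The resulting derivative bounds depend only on $C$ and $\eps$.
\end{proof}

The constant $C'$ is large, but in physical units it is multiplied by $r$. This is why repacking costs nothing in the limit.

\begin{prop}\label{prop:transfer}
If $\Omega$ has a filling flow with acceleration bound $\bar a<a_0$, then $\Lup(\Omega)=0$.
\end{prop}
\begin{proof}
Fix $0<\eps<1/4$ and a finite union of closed squares $E\subset D$ with $|E|\ge(1-\eps)|\Omega|$. Let $C\ge1$ bound the three derivatives in condition 2 of Definition \ref{defn:flow} on $[0,\infty)\times E$. Take $K$, $m$ and $C'$ from Lemma \ref{lem:cell}. None of them depends on $r$.

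Consider the squares $Q=z+KrS$ of a grid of mesh $Kr$ that lie in $E$. For each one, apply Lemma \ref{lem:cell} to $A(t)=D_z\gamma(t,z)$, and define $m$ trajectories by
\[
p_i(t)=t\vd+\gamma(t,z)+r\,y_i(t).
\]
The last term changes the velocity and the acceleration by at most $C'r$. By condition 3 and $\bar a<a_0$, all these curves solve \eqref{eq:dyn} when $r$ is small. Vehicles from the same square are at least $r$ apart.

To separate different squares, consider
\[
T(\xi)=\frac{1}{Kr}A(t)^{-1}\bigl(\gamma(t,z+Kr\xi)-\gamma(t,z)\bigr),\quad\xi\in S.
\]
Taylor's formula gives $\|T(\xi)-\xi\|\le C^2Kr$, which is less than $\eps/2$ for small $r$, uniformly in $t$ and $Q$. For $y\in(1-\eps)S$, the map $\xi\mapsto y+\xi-T(\xi)$ thus sends $S$ into its interior. By Brouwer's theorem, $y\in T(\operatorname{int}S)$. It follows that
\[
B(p_i(t)-t\vd,\,r)\subset\gamma(t,\operatorname{int}Q).
\]
The sets on the right lie in $\Omega$, and they are pairwise disjoint by injectivity. We have therefore built a persistent $r$-subcover.

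The number of squares is $(|E|+o(1))/(Kr)^2$, so
\[
\liminf_{r\to0}r^2N_r(\Omega)\ge\tfrac{2}{\sqrt3}(1-4\eps)^2(1-\eps)|\Omega|.
\]
Let $\eps\to0$.
\end{proof}

\subsection{Closed lanes}

A steady flow usually shears without bound, because neighbouring orbits have different periods. A small change of speed removes this effect. For a smooth function $H$ on an open set $U$, a \emph{lane} is a compact connected component of a level set of $H$ on which $\nabla H\neq0$.

\begin{lem}\label{lem:lanes}
Suppose that almost every point of $U$ lies on a lane, and let $0<\beta<1$. There are an open set $D\subset U$ of full measure, which is a union of lanes, and a smooth function $\mu:D\to[1-\beta,1+\beta]$, such that the flow $\phi_t$ of $\mu\nabla^\perp H$ on $D$ preserves area and is periodic in $t$ on each component of $D$. Along its orbits, $\|\ddot\phi_t\|\le4\|D^2H\|\,\|\nabla H\|$.
\end{lem}
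\begin{proof}
Each lane is a periodic orbit of $\nabla^\perp H$. It has a neighbourhood foliated by lanes, on which the period $T$ is a smooth function. Hence the union of all lanes is covered by countably many open annuli $A_j$, each foliated and bounded by lanes, with $|T/T_j-1|\le\beta$ on $A_j$ for some constant $T_j$.

The sets $D_j=A_j\setminus\bigcup_{i<j}\overline{A_i}$ are disjoint open unions of lanes, and $D=\bigcup_jD_j$ has full measure in $U$. Put $\mu=T/T_j$ on $D_j$. Every orbit in $D_j$ now has period $T_j$. Since $\mu$ is constant along lanes, $\mu\nabla^\perp H$ is divergence free and $\ddot\phi_t=\mu^2JD^2H\,\nabla^\perp H$.
\end{proof}

On each component of its label set, every filling flow below is a composition of smooth time-periodic families of maps. A compact set of labels meets only finitely many components, so condition 2 of Definition \ref{defn:flow} will always hold.

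\section{Coverage of a Static Disc}
\label{sect:disc}

In this section $\vd=0$ and $\Omega=B(0,R)$.

\subsection{Two sources of loss}

\begin{prop}\label{prop:limits}
(i) If $R<2\rho$, then $\Llo(\Omega)>0$.

(ii) Let $R\ge2\rho$. A persistent $r$-subcover whose vehicles all have the same velocity at each time has at most
\[
\frac{2}{\sqrt3}\,\frac{\pi R^2-\pi\rho R}{r^2}+O(1/r)
\]
members.
\end{prop}
\begin{proof}
Take the initial arc of length $\pi\rho$ of a trajectory, and project its chord $w$ on the tangent at the midpoint of the arc. The curvature bound gives
\[
\|w\|\ge\int_{-\pi\rho/2}^{\pi\rho/2}\cos(\sigma/\rho)\,d\sigma=2\rho .
\]
In case (i), every vehicle therefore has $\|p(0)\|\ge2\rho-R$, and \eqref{eq:thue} gives the claim.

In case (ii), $w$ is common to all vehicles, so their initial positions lie in the lens $\Omega\cap(\Omega-w)$. The derivative of the area of this lens with respect to $\|w\|\in[0,2R]$ is $-\sqrt{4R^2-\|w\|^2}$. The area is thus convex and decreases from $\pi R^2$ to $0$, so it is at most $\pi R^2(1-\rho/R)$. Now apply \eqref{eq:oler}.
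\end{proof}

Velocity alignment thus has a cost that grows with the domain.

\subsection{An explicit motion}

The stagnation point of a rotating disc can be hidden inside an eccentric core that translates without rotating.

\begin{prop}\label{prop:explicit}
If $\smax\ge3\smin$ and $R\ge3\rho$, then
\[
N_r(\Omega)=\frac{2}{\sqrt3}\,\frac{\pi R^2}{r^2}+O(1/r).
\]
Up to the $O(1/r)$ term, this number is attained with every aircraft flying a circle at constant speed.
\end{prop}
\begin{proof}
Let $\omega=\uth$. Divide $\Omega$ at time $t$ into the following rigid pieces.
\begin{enumerate}
\item The core $B(\rho e^{i\omega t},2\rho)$ moves by translation. Its points have speed $\rho\omega=\smin$ and turn rate $\omega$.
\item The rest of $B(0,3\rho)$ rotates about the origin at rate $\omega$. Since the core contains $B(0,\rho)$, the speeds in this piece lie in $[\smin,3\smin]$.
\item For $j\ge1$, the annulus $3^j\rho<\|x\|\le\min\{R,3^{j+1}\rho\}$, if nonempty, rotates at rate $3^{-j}\omega$. Its speeds also lie in $[\smin,3\smin]$.
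\end{enumerate}
These pieces tile $\Omega$ at all times, and each of their points solves \eqref{eq:dyn}. At time $0$, put a vehicle at each point of $r\Lambda\cap\Omega$ that is at least $r$ from the boundary of its piece. The $2r$-neighbourhood of the boundaries has area $O(r)$, so \eqref{eq:count} gives the lower bound. The upper bound is \eqref{eq:oler}.
\end{proof}

\subsection{Narrow speed ranges}

The factor $3$ is not needed in a large disc. We use a vortex of nearly constant speed whose centre travels slightly more slowly than the fluid. Such a vortex carries a small core along with it.

\begin{thm}\label{thm:disc}
For any $\smax>\smin$ there is $R_1$, depending only on the limits in \eqref{eq:dyn}, such that every static disc of radius $R\ge R_1$ has $\Lup=0$.
\end{thm}
\begin{proof}
Choose $\smin<b<c<\smax$, and $0<\beta<1$ with $c(1\pm\beta)\in(\smin,\smax)$. Let $\vartheta:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,2]$ and to $0$ on some $[R_*,\infty)$, with $|\vartheta'|\le\beta$. With $x_*=(1,0)$, set
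\[
f(x)=\|x-\vartheta(\|x\|)x_*\|,\qquad H(x)=cf(x)-\tfrac b2\|x\|^2 .
\]
Away from $x_*$, the function $f$ is smooth and $\bigl|\|\nabla f\|-1\bigr|\le\beta$. The critical sets $\{c\nabla f=bx\}$ are disjoint for different values of $c$. After a small change of $c$, we may assume that the critical set of $H$ has measure zero.

\emph{The core.} Choose $0<\delta<1$ with $b(1-\delta)>\smin$ and $b(1+\delta)<c$. In $B(x_*,\delta)$, the derivative of $H$ along each ray from $x_*$ is at least $c-b(1+\delta)>0$. For $h$ slightly larger than $H(x_*)$, the set
\[
Z=\{x:\|x-x_*\|<\delta,\ H(x)<h\}
\]
is therefore a neighbourhood of $x_*$ bounded by a smooth level curve of $H$.

\emph{The vortex.} Let $U=\{\|x\|<R_*\}\setminus\overline Z$. The function $H$ is smooth near $\overline U$ and constant on each of its two boundary curves. By Sard's theorem, these two values and the critical values form a null set. Its preimage in $U$ is null, because $\nabla H\ne0$ almost everywhere. Every other level set in $U$ is a union of lanes. Lemma \ref{lem:lanes} thus gives a flow $\phi_t$, with $\mu$ as close to $1$ as we wish. Extend $\phi_t$ by the identity on $Z$, and put
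\[
\gamma(t,z)=e^{btJ}\phi_t(z).
\]
For $z\in Z$ the speed is $b\|z\|\in[b(1-\delta),b(1+\delta)]$. For the other labels, with $x=\phi_t(z)$, it is
\[
\|bJx+\mu\nabla^\perp H\|=\|c\nabla f+(\mu-1)\nabla H\|.
\]
This lies in a compact subset of $(\smin,\smax)$ once $\mu$ is close enough to $1$. The acceleration is bounded, since $\phi_t$, $\dot\phi_t$ and $\ddot\phi_t$ are bounded. So $\gamma$ fills $B(0,R_*)$.

\emph{Larger discs.} For $R'>R_*$, fill $\{R_*<\|x\|<R'\}$ by applying Lemma \ref{lem:lanes} to the function $c\|x\|$. We obtain filling flows for all radii $R'\ge R_*$ with a common acceleration bound $\bar a$. By Remark \ref{rem:scale} and Proposition \ref{prop:transfer}, the theorem holds with $R_1=2\bar aR_*/a_0$.
\end{proof}

\section{Coverage of a Moving Domain}
\label{sect:moving}

We now allow a general shape and any $\|\vd\|<\smin$, including $\vd=0$. The flow has two components: steady lanes that leave a thin layer at rest, and a wave that moves this layer. In the first two subsections, $\Omega$ is a smooth domain whose boundary has reach at least $1$, and $d$ and $\Gamma$ are as in Section \ref{sect:background}. All constants there are independent of $\Omega$.

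\subsection{Lanes of nearly constant speed}

\begin{lem}\label{lem:steady}
For $\eps,\delta>0$ there is $C=C(\eps,\delta)$ such that $\Omega$ contains disjoint open sets $D_1$ and $Z$ with the following properties:
\begin{enumerate}
\item $|D_1\cup Z|=|\Omega|$ and $Z\subset\{|d-\frac12|\le\delta\}$;
\item $D_1$ carries a smooth area preserving flow $\phi_t$, periodic on each component, with $\bigl|\|\dot\phi_t\|-1\bigr|\le\eps$ and $\|\ddot\phi_t\|\le C$.
\end{enumerate}
\end{lem}
\begin{proof}
\emph{A racetrack.} We first put lanes in a rectangle $[-\ell,\ell]\times[-1,1]$, with $\ell\ge4$. Fix $0<\beta\le1/4$ and two smooth functions $f$ and $g$ on $\mathbb R$. The function $g$ rises from $0$ on $(-\infty,-1]$ to $\beta$ on $[0,\infty)$, with $0\le g'\le2\beta$. The function $f$ vanishes on $(-\infty,0]$, satisfies $0\le f'\le1$, and has $f'=1$ on $[\beta^2,\infty)$. Evaluate both at $\xi=|x_1|-\ell+2$, and define
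\[
H=\sqrt{(1+g)^2x_2^2+f^2}-g,\qquad U=\{0<H<1\}.
\]
On $U$ we have $|x_2|<1$ and $f<1+\beta$. Since $f\ge\xi-\beta^2$, this gives $\xi<2$, so $U$ lies in the interior of the rectangle. Where $|x_1|\le\ell-3$ we have $H=|x_2|$, so $\overline U$ contains that part of the rectangle. Each vertical line meets $\partial U$ in at most four points, and hence $|\partial U|=0$.

The function $H$ is smooth on $U$. Where $\xi\le0$, it equals $(1+g)|x_2|-g$ with $x_2\neq0$, so $1\le\|\nabla H\|\le1+3\beta$. Where $\xi\ge0$, the square root $\varrho=H+\beta$ exceeds $\beta$, and
\[
\|\nabla H\|^2=\frac{(1+\beta)^4x_2^2+f^2(f')^2}{\varrho^2}.
\]
This is at most $(1+\beta)^2$ and at least $1-f^2(1-(f')^2)/\varrho^2$. The latter is at least $1-\beta^2$, because $f\le\beta^2$ wherever $f'<1$. Differentiating once more in the two cases, we conclude that on $U$
\begin{equation}\label{eq:track}
\bigl|\|\nabla H\|-1\bigr|\le3\beta,\qquad\|D^2H\|\le C(\beta),
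\end{equation}
independently of $\ell$. The level sets $\{H=h\}$ with $0<h<1$ are compact, so every point of $U$ lies on a lane. Geometrically, the lanes make their U-turns around two small teardrops on which $H\le0$.

\emph{Placing the racetracks.} Tile the plane by closed squares of side $2W$, where $W=\delta/7$. Call a square \emph{good} if it lies in $\{d>1/2\}$. In each maximal horizontal run of at least four good squares, place a translate of a scaled racetrack $WU$, with function $WH(\cdot/W)$. Denote these finitely many disjoint sets by $U_j$, and let
\[
Z=\{d>1/2\}\setminus\bigcup\nolimits_j\overline{U_j}.
\]
Every square of such a run, except the first two and the last two, lies in some $\overline{U_j}$. A square that meets $Z$ is therefore at most two places away, in its row, from a square that is not good. So each point of $Z$ is within $\sqrt{40}\,W<\delta$ of a point where $d\le1/2$. As $d$ is $1$-Lipschitz, $Z\subset\{|d-\frac12|\le\delta\}$.

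Finally, on the collar $\{0<d<1/2\}$ use the function $d$, for which $\|\nabla d\|=1$ and $\|D^2d\|\le2$. Apply Lemma \ref{lem:lanes} to the collar and to each $U_j$, and let $D_1$ be the union of the resulting open sets. For $\beta$ small in terms of $\eps$, property 2 follows from \eqref{eq:track}.
\end{proof}

\subsection{A wave along the resting layer}

We next move all points near $\Gamma$ at nearly the same speed, while no point of $\Omega$ moves much faster.

\begin{lem}\label{lem:wave}
Let $b>\|\vd\|$, $M=\sqrt{b^2+\|\vd\|^2}$ and $\eps>0$. There are $\delta,C>0$, depending only on $b$, $\|\vd\|$ and $\eps$, and a smooth time-periodic family of area preserving diffeomorphisms $G_t$ of $\Omega$, equal to the identity near $\partial\Omega$, such that:
\begin{enumerate}
\item $\|DG_t-I\|\le\eps$, and all second derivatives of $G_t(x)$ in $(t,x)$ are bounded by $C$;
\item $\|\vd+\partial_tG_t(x)\|\le M+\eps$ for all $x\in\Omega$;
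\item $\bigl|\|\vd+\partial_tG_t(x)\|-b\bigr|\le\eps$ if $|d(x)-\frac12|\le\delta$.
\end{enumerate}
\end{lem}
\begin{proof}
\emph{The velocity cycle.} In complex notation let $c=\vd/b$, and set
\[
V(\varphi)=b\,\frac{e^{i\varphi}+c}{1+\bar c\,e^{i\varphi}}.
\]
Then $\|V\|=b$, and $V$ has mean $\vd$ by the mean value property. So $q=V-\vd$ has a $2\pi$-periodic primitive $Q$, which we take with zero mean.

\emph{The stream function.} Let $0<\beta\le1/8$. Choose smooth functions $\alpha$ and $\zeta$, supported in $[-\beta,\beta]$, with
\begin{gather*}
\alpha(0)=1,\qquad0\le\alpha\le1,\qquad|\alpha'|\le2/\beta,\\
\zeta'(0)=1,\qquad-\beta\le\zeta'\le1,\qquad|\zeta|\le\beta^3 .
\end{gather*}
For $\zeta$ one can take an odd function that rises briefly and then returns slowly to zero. On each component of $\Gamma$, choose $k\in[\beta^{-2},\beta^{-2}+2]$ so that $k$ times its length is a multiple of $2\pi$. This is possible because the length is at least $\pi$. In the coordinates $(\sigma,n)$, define
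\[
\chi^0_\varphi=\frac{\alpha(n)}{k}\,Q(k\sigma+\varphi)\cdot\bn-\zeta(n)\,q(k\sigma+\varphi)\cdot\bt ,
\]
and extend it by zero to the plane. On its support, the quantities $1/k$, $\alpha'/k$, $k\zeta$ and $\kappa n$ are all $O(\beta)$. Hence \eqref{eq:fermi} gives
\begin{equation}\label{eq:w}
\begin{gathered}
\nabla^\perp\chi^0_\varphi=w_\varphi+O(\beta),\\
w_\varphi:=\alpha\,(q\cdot\bn)\,\bn+\zeta'\,(q\cdot\bt)\,\bt ,
\end{gathered}
\end{equation}
where $q$ is evaluated at $k\sigma+\varphi$. The implied constants depend only on $b$ and $\|\vd\|$.

Up to $O(\beta)$, each component of $\vd+w_\varphi$ in the frame $(\bt,\bn)$ is a convex combination of the corresponding components of $\vd$ and $V$. The square of such a combination is at most the sum of their squares. On $\Gamma$, moreover, $\vd+w_\varphi=V$. Thus
\begin{equation}\label{eq:wbounds}
\begin{aligned}
\|\vd+w_\varphi\|&\le M+O(\beta)&&\text{everywhere},\\
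\|\vd+w_\varphi\|&=b&&\text{on }\Gamma.
\end{aligned}
\end{equation}

\emph{Uniform smoothness.} Higher derivatives of $\chi^0_\varphi$ involve derivatives of $\kappa$, which the reach does not control. However, $|\kappa|\le2$ implies that $w_\varphi$ is Lipschitz in $x$, with a constant depending only on $\beta$, $b$ and $\|\vd\|$. Choose $\delta\le1/8$ so that $w_\varphi$ varies by at most $\beta$ on every disc of radius $2\delta$. Let $\chi_\varphi$ be the convolution of $\chi^0_\varphi$ with a fixed smooth probability density supported in $B(0,\delta)$.

The function $\chi_\varphi$ is supported in $\{|d-\frac12|\le\frac14\}$, and each of its derivatives in $(\varphi,x)$ is bounded independently of $\Omega$. By \eqref{eq:w} and \eqref{eq:wbounds}, the norm $\|\vd+\nabla^\perp\chi_\varphi\|$ is at most $M+O(\beta)$ everywhere, and equals $b+O(\beta)$ within distance $\delta$ of $\Gamma$. Fix $\beta$ so that both errors are at most $\eps/2$.

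\emph{The periodic motion.} Since $q$ and $Q$ have zero mean, the divergence free field
\[
X_\varphi=\int_0^\varphi\nabla^\perp\chi_{\psi}\,d\psi
\]
is $2\pi$-periodic in $\varphi$. For fixed $\varphi$, let $F^\eta_\varphi$ be its flow at time $\eta\in(0,1]$. This is an area preserving diffeomorphism of $\Omega$, equal to the identity near $\partial\Omega$. Differentiate
\[
F^\eta_\varphi(x)=x+\int_0^\eta X_\varphi(F^u_\varphi(x))\,du
\]
and apply Gronwall's inequality. This gives
\[
D_xF^\eta_\varphi=I+O(\eta),\qquad
\partial_\varphi F^\eta_\varphi=\eta\nabla^\perp\chi_\varphi+O(\eta^2),
\]
and bounds all second derivatives in $(\varphi,x)$, with constants independent of $\Omega$ and $\eta$. Put $G_t=F^\eta_{t/\eta}$. This family is periodic in $t$, and $\partial_tG_t=\nabla^\perp\chi_{t/\eta}+O(\eta)$. Fixing a small enough $\eta$ gives all three properties.
\end{proof}

\subsection{Overall motion}

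Composing the wave with the lanes gives our main result.

\begin{thm}[Full packing density]\label{thm:main}
Assume $\|\vd\|<\smin$ and the speed condition \eqref{eq:speed}. There is $R_0$, depending only on $\|\vd\|$ and the limits in \eqref{eq:dyn}, such that every smooth domain $\Omega$ whose boundary has reach at least $R_0$ satisfies
\[
\lim_{r\to0}r^2N_r(\Omega)=\frac{2}{\sqrt3}\,|\Omega| .
\]
\end{thm}
\begin{proof}
By \eqref{eq:speed}, we can choose $b>\smin$ with $b+2M<\smax$, where $M=\sqrt{b^2+\|\vd\|^2}$. Let $c=b+M$ and $0<\eps<1$.

Suppose first that the reach is at least $1$. Take $G_t$ and $\delta$ from Lemma \ref{lem:wave}, and then $D_1$, $Z$ and $\phi_t$ from Lemma \ref{lem:steady}. Extend $\phi_t$ by the identity on $Z$, and define
\[
\gamma(t,z)=G_t(\phi_{ct}(z)),\qquad z\in D=D_1\cup Z.
\]
Condition 1 of Definition \ref{defn:flow} holds for both factors, and hence for $\gamma$. Condition 2 follows from periodicity. For condition 3, write
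\[
\vd+\partial_t\gamma=(\vd+\partial_tG)+c\,DG\,\dot\phi .
\]
On $Z$ the last term vanishes, so the speed lies in $[b-\eps,b+\eps]$. On $D_1$ the speed lies between
\[
c(1-\eps)^2-M-\eps\quad\text{and}\quad c(1+\eps)^2+M+\eps .
\]
As $\eps\to0$, these two bounds tend to $b$ and $b+2M$. Fix $\eps$ so that both intervals lie in $(\smin,\smax)$. The acceleration is
\[
\partial_t^2G+2c\,\partial_tDG\,\dot\phi+c^2D^2G[\dot\phi,\dot\phi]+c^2DG\,\ddot\phi .
\]
By the two lemmas, it is bounded by a constant $\bar a$ that does not depend on $\Omega$.

Now let $R_0=2\bar a/a_0$. If $\partial\Omega$ has reach at least $R_0$, apply this construction to $R_0^{-1}\Omega$. By Remark \ref{rem:scale}, $\Omega$ has a filling flow with acceleration bound $a_0/2$. Proposition \ref{prop:transfer} and \eqref{eq:thue} complete the proof.
\end{proof}

\begin{rmk}
Condition \eqref{eq:speed} holds for every $\|\vd\|<\smin$ once $\smax\ge(1+2\sqrt2)\smin$. This includes the aircraft simulated in \cite{CCF}, whose speed ratio is at least $10$. Some assumption on the reach is necessary: for $\vd=0$, Proposition \ref{prop:limits} forces $R_0\ge2\rho$.
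\end{rmk}

\begin{rmk}
The coverage problem in \cite{CCF} fixes $N$ and maximizes $r$. Under the assumptions of Theorem \ref{thm:main}, the optimal persistent separation $r_N=\sup\{r:N_r(\Omega)\ge N\}$ satisfies
\[
r_N\sim\Bigl(\frac{2}{\sqrt3}\Bigr)^{1/2}\sqrt{\frac{|\Omega|}{N}},\qquad N\to\infty .
\]
The prefactor is about $1.07$. In particular, the spacing $r_d=\sqrt{|\Omega|/N}$ used in \cite{CCF} can be maintained forever when $N$ is large.
\end{rmk}

\subsection{Domains with corners}

A polygon cannot be filled completely, but its loss does not grow with its perimeter.

\begin{thm}\label{thm:polygon}
Assume $\|\vd\|<\smin$ and \eqref{eq:speed}, and let $P$ be a simple polygon. There are positive constants $c_1$, $c_2$ and $\lambda_0$, depending on $P$, $\|\vd\|$ and the limits in \eqref{eq:dyn}, such that
\[
c_1\le\Llo(\lambda P)\le\Lup(\lambda P)\le c_2\qquad\text{for all }\lambda\ge\lambda_0 .
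\]
\end{thm}
\begin{proof}
\emph{Upper bound.} Near each vertex, $P$ coincides with an infinite wedge. Choose a subregion of this wedge that is bounded by a smooth embedded curve and agrees with the wedge outside a bounded set. The curve ends in two diverging rays, so it has positive reach. After a fixed dilation about the vertex, its reach is at least $R_0$.

For large $\lambda$, round the corners of $\lambda P$ with translates of these fixed models. This gives a smooth domain $\Omega'\subset\lambda P$, and the removed area $c_2$ does not depend on $\lambda$. When $\lambda$ is large enough, in any disc of radius $R_0$ that it meets, $\partial\Omega'$ agrees with a line or with one model curve. Its reach is therefore at least $R_0$. Since $N_r(\lambda P)\ge N_r(\Omega')$, Theorem \ref{thm:main} gives $\Lup(\lambda P)\le c_2$.

\emph{Lower bound.} Put a convex vertex at the origin. Its wedge is $\mathcal W=\{x:x\cdot\nu\ge\|x\|\cos\alpha\}$, with $\|\nu\|=1$ and $0<\alpha<\pi/2$. Any vector $w$ with $w\cdot\nu\le0$ is at distance at least $\|w\|\cos\alpha$ from $\mathcal W$. Set
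\[
s_0=\smin-\|\vd\|,\qquad\tau=\frac{s_0\cos\alpha}{a_1},\qquad\ell=\frac{a_1\tau^2}{2}.
\]
Let $x(t)=p(t)-t\vd$ be the relative position of a vehicle in a persistent subcover, so that $s_0\le\|\dot x\|\le2\smax$. Suppose that $\|x(\tau)\|<\ell$. Then $x(0)$ and $x(2\tau)$ are within $\ell+2\smax\tau$ of the origin, and so they lie in $\mathcal W$ when $\lambda$ is large.

Choose the sign so that $w=\pm\tau\dot x(\tau)$ satisfies $w\cdot\nu\le0$. Taylor's formula gives
\[
\|x(\tau\pm\tau)-w\|<\ell+\frac{a_1\tau^2}{2}=\tau s_0\cos\alpha\le\operatorname{dist}(w,\mathcal W),
\]
which is a contradiction. The sector $\mathcal W\cap\{\|x\|<\ell\}$ is thus empty at time $\tau$, and \eqref{eq:thue} gives $\Llo(\lambda P)\ge\alpha\ell^2$.
\end{proof}

\section{Conclusion}
\label{sect:conclusion}

\subsection{Summary of results}

Under the speed condition \eqref{eq:speed}, and in the limit $r\to0$, aircraft that cannot stop can occupy a static or slowly moving smooth domain of large reach as densely as hovering vehicles. Under the same condition, large dilates of a polygon lose a positive but bounded area. For large static discs, full density holds with any $\smax>\smin$. It fails in static discs smaller than two turning radii, and in every static disc if all velocities are required to be equal.

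\subsection{Future work}

We have not determined whether \eqref{eq:speed} can be weakened to $\smax>\smin$ for general smooth domains. For static discs with $\smax\ge3\smin$, radii in $[2\rho,3\rho)$ remain undecided. Other open problems are the exact loss at a corner, a rate of convergence in Theorem \ref{thm:main}, and a distributed controller that reaches and stabilizes motions of this density.

\end{document}
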